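# Can Greedy Search Escape Kleinberg's Impossibility? A Possibility Theorem for Clusters as Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg proved that no clustering function is scale-invariant, consistent and rich. Zhang, Ting and Chawla recently suggested that a Possibility Theorem should hold once each cluster is treated as an i.i.d. sample from a distribution. We prove such a theorem. Scale invariance and consistency are kept in their original form, on every input. Richness is replaced by the requirement that an unknown number of clusters be recovered from a sample.

A parameter-free greedy search meets all three requirements without using the order in which the points are listed. It recovers separated clusters of arbitrary connected shapes, sizes, density ratios and dimensions, and sets aside only $O(\log^3 n)$ of the $n$ points. We also determine the exact price of the two axioms. Error-free recovery is impossible, but a method that may designate a subsample needs to misplace only one point. If it must also withstand $b$ corrupted points, the price is exactly $b+1$.

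## 1 Introduction

Kleinberg's theorem [2] is usually read as saying that a scale-invariant and consistent method cannot decide how many clusters a dataset has. Existing ways around it supply the number of clusters or a length scale, weaken consistency, or return something other than a partition.

'Cluster-as-Distribution' (CaD) clustering suggests another way. Zhang, Ting and Chawla [1] analyze CaD methods that extract cores from a threshold graph and then assign each point greedily. Their guarantees assume that the number of clusters and good cores are given. They close by asking for the theoretical limits of CaD clustering, and they suggest that its premise should lead to a Possibility Theorem.

The premise does not by itself remove the obstruction. A CaD method that uses only distances is a clustering function, so Kleinberg's theorem applies to it. What the premise changes is the goal. If clusters are distributions, a method succeeds when it recovers them up to a vanishing fraction of the sample.

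This raises two questions. (i) Can a function that obeys scale invariance and consistency exactly discover an unknown number of clusters of arbitrary shapes, sizes and densities? (ii) How many points must it get wrong? Our contributions are:

1. **A Possibility Theorem.** Kruskal's greedy search, subject to two counting constraints, is scale-invariant, consistent and permutation-invariant. With high probability it finds the number of clusters and the cluster of all but $2\lceil\log^3 n\rceil$ points (Theorem 2).
2. **Limits of the distributional premise.** No scale-invariant and consistent function recovers all such clusterings exactly. One that tolerates $b$ corrupted points must misplace $b+1$ points of a clean sample (Theorem 3).
3. **A matching CaD method.** Core extraction on a subsample, followed by a one-pass assignment, satisfies both axioms and misplaces exactly $b+1$ points, in $O(n\log n)$ time (Theorem 4).

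All proofs are in Appendix A.

## 2 Related Work and Preliminaries

### 2.1 Kleinberg's Axioms

A *dissimilarity* $\rho$ assigns a positive number to each unordered pair in $[n]$. A *clustering function* $f$ maps each dissimilarity, for each $n$, to a partition of $[n]$. Given a partition $\Gamma$, we call $\rho'$ a *$\Gamma$-transformation* of $\rho$ if $\rho'\le\rho$ on pairs within a block and $\rho'\ge\rho$ on all other pairs.

**Definition 1.** A clustering function $f$ is

- *scale-invariant* if $f(t\rho)=f(\rho)$ for all $t>0$;
- *consistent* if $f(\rho')=f(\rho)$ for every $f(\rho)$-transformation $\rho'$ of $\rho$;
- *rich* if every partition is an output;
- *permutation-invariant* if relabeling the points relabels the output, whenever the values of $\rho$ are distinct.

**Theorem 1 (Kleinberg [2, Theorem 3.1]).** If $f$ is scale-invariant and consistent, then no output of $f$ strictly refines another output of $f$.

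In particular, such an $f$ is not rich. The theorem also explains why ties are excluded from permutation invariance. A constant $\rho$ has only the two trivial partitions as symmetric outputs, and either would force $f$ to be constant.

Earlier positive results change other parts of the framework:

- Zadeh and Ben-David [3] fix the number of clusters. Garg and Kalai [4] learn a scale from labeled clustering problems.
- Cohen-Addad et al. [5], Strazzeri and Sánchez-García [6], and Kłopotek and Kłopotek [7] weaken consistency or restrict the clusterings considered.
- Carlsson and Mémoli [8] and Kuroda et al. [9] output hierarchies.
- Ben-David and Ackerman [10] axiomatize quality measures.

To our knowledge, no published method keeps both axioms unchanged and recovers an unknown number of arbitrarily shaped clusters.

### 2.2 Clusters as Distributions

Let $B(x,r)$ be the closed Euclidean ball. For a finite set $Y$, the *threshold graph* $G_r(Y)$ joins points at distance at most $r$. Thresholding a Gaussian kernel, as in [1], produces these graphs. Logarithms are natural, and "w.h.p." means with probability tending to one as $n\to\infty$.

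**Definition 2.** A distribution $\mathcal P$ on $\mathbb R^d$ is *regular* if:

- **(A1)** Its support $S$ is compact and has finitely many connected components $S_1,\dots,S_k$. These are the clusters.
- **(A2)** For some $c,C,a,a'>0$, we have $cr^a\le\mathcal P(B(x,r))\le Cr^{a'}$ for all $x\in S$ and $r\le1$. On a set of $x$ of positive probability, $\mathcal P(B(x,r))\le Cr^a$ for all $r\le 1$.
- **(A3)** The pairwise distances in an i.i.d. sample are almost surely distinct.

Conditions (A1) and (A2) hold for finite mixtures of densities bounded above and below on compact Lipschitz domains, smooth curves and smooth surfaces. The dimensions may differ, and $a$ is the largest of them. Weights and density ratios are unrestricted. Write $g>0$ for the least distance between two clusters, with $g=\infty$ if $k=1$. The algorithms know none of these quantities.

For an i.i.d. sample $X$ of size $n$, let $f(X)$ be the output on its Euclidean distances. Let $\operatorname{err}(f)$ be the least number of points whose deletion makes $f(X)$ equal to the partition induced by $S_1,\dots,S_k$.

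**Definition 3.** $f$ is *distributionally rich* if $\operatorname{err}(f)/n\to0$ in probability for every regular $\mathcal P$.

Threshold graphs recover such clusters when the threshold is suitably chosen [11]. The closest candidate that obeys both axioms is single linkage stopped at a preset number of blocks. For full-dimensional clusters with $d\ge2$, percolation [12, 13] suggests that its surplus blocks are harmless fragments.

That candidate fails on the uniform distribution on an interval. The longest spacing has a uniformly random rank, so any preset number of blocks above one gives an error of at least $n/3$ with probability about $1/3$ or more. The difficulty is to spend the surplus blocks without cutting a cluster.

## 3 Greedy Search under Two Counting Constraints

### 3.1 Admissible Partitions

Call a block a *core* if it has at least three points. Points in singletons and in two-point blocks are *dust*. Let $n_1,n_2,n_3$ be the numbers of singletons, two-point blocks and cores. Put
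$$h=\lceil\log^3n\rceil,\qquad q=\lceil\log n\rceil .$$
A partition is *admissible* if
$$n_1+2n_2=2h\qquad\text{and}\qquad n_1+2n_3=2q. \tag{1}$$
The first constraint fixes the amount of dust. The second says that each additional core is paid for by joining two singletons. We assume $n\ge2h+3$, so that admissible partitions exist. For the finitely many other $n$, the algorithm returns one block.

> **Algorithm 1.** Start with $n$ singletons. Scan the pairs by increasing $\rho$, breaking ties in a fixed order. Merge the blocks containing the current pair if the resulting partition refines, or equals, an admissible partition.

Only the order of the distances is used. The output is therefore the same for a Gaussian kernel of any bandwidth.

### 3.2 Optimality and the Axioms

Say that $\Gamma$ *beats* $\Gamma'$ if the first scanned pair on which they disagree lies within a block of $\Gamma$. This is a lexicographic total order. It refines the spacing objective of single linkage, which has been studied under other size constraints in [14].

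**Proposition 1.** Algorithm 1 returns the admissible partition that beats all others, in time $O(n^2\log^3n)$. It is scale-invariant, consistent and permutation-invariant.

## 4 From Greedy Optimality to Label Recovery

Let $\Pi$ be the coarsest partition into components of a graph $G_s(X)$ that has at least $2h$ dust points. The search agrees with single linkage until it reaches $\Pi$. After that, (1) forces it to pair almost all remaining singletons, including some that are far apart.

The length of such a pair acts as a threshold. Two cores that are closer than this length cannot both be in the optimum, because it is better to merge them and split the pair.

### 4.1 A Deterministic Recovery Condition

**Lemma 1.** Let $X\subset S$ have distinct distances, and let $\gamma<g$ and $k<q$. Suppose that:

1. every ball of radius $\gamma/4$ centered in $S$ contains at least three points from cores of $\Pi$;
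2. the singletons of $\Pi$ can be divided into groups at mutual distances greater than $\gamma$, of which at least $2q+4$ have odd size;
3. among any $2(q-k)$ points of $S$, two are at distance less than $g$.

Then the output of Algorithm 1 has exactly $k$ cores. They are the sets $X\cap S_j$ with the $2h$ dust points of the output removed.

### 4.2 Odd Groups

Condition 2 guarantees a long pair, and it is where i.i.d. sampling is essential. It would fail, for example, if every point came with a near-duplicate.

**Lemma 2.** For every regular $\mathcal P$ there is a constant $A$ such that the hypotheses of Lemma 1 hold w.h.p. with $\gamma=A(\log n/n)^{1/a}$.

The threshold defining $\Pi$ depends on the sample, and parity is not monotone in the threshold. We therefore embed $X$ in a slightly larger sample $Z$ and use the coupling in both directions. Adding points to $X$ shows that $Z$ has many small components; this is the sprinkling idea from random graphs [15]. Deleting points from $Z$ then randomizes the parities at all thresholds at once.

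### 4.3 The Possibility Theorem

Proposition 1 and Lemmas 1 and 2 together give the main result.

**Theorem 2 (Possibility Theorem).** Algorithm 1 is scale-invariant, consistent, permutation-invariant and distributionally rich. For every regular $\mathcal P$, w.h.p. it returns exactly $k$ cores, and these are the true clusters with a total of $2\lceil\log^3n\rceil$ points removed.

## 5 The Exact Price of the Axioms

### 5.1 Lower Bounds

Say that $f$ *tolerates $b$ corruptions* on $\mathcal P$ if its largest error, over all ways of moving at most $b$ sample points to new distinct positions, is $o(n)$ in probability.

Let $U$ be uniform on $[0,1]$, and let $\mathcal M_k$ be the law of $U+\#\{1\le i<k:U>1-2^{-i}\}$. This is a regular distribution on $k$ intervals.

**Theorem 3.** Let $f$ be scale-invariant and consistent.

1. For every fixed $K$, $\ \sum_{k=1}^K\Pr_{\mathcal M_k}[\operatorname{err}(f)=0]\le1+o(1)$.
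2. If $f$ tolerates $b$ corruptions on $\mathcal M_2$, then for all large $n$ it has $\operatorname{err}(f)\ge b+1$ on every sample from $\mathcal M_1$.

### 5.2 A Matching One-Pass Method

The kernel-bounded clustering method analyzed in [1] builds its cores on a subsample. With the same freedom, the lower bound can be attained.

Fix an integer $b\ge0$. Choose disjoint index sets $D,T_1,\dots,T_q$ with $|D|=\lceil\sqrt n\rceil$ and $|T_j|=2b+1$. Choose a set $H\subset D$ of $q$ *anchors*. We call the points of the sets $T_j$ *probes*. If $n$ is too small for these choices, return one block.

> **Algorithm 2.** Ties are broken by index.
>
> 1. Let $\lambda_j$ be the least $r$ for which $G_r(D)$ has at most $j$ components. Let $p_j$ be the median, over the probes in $T_j$, of the distance to the nearest anchor. Let $\kappa$ be the least $j<q$ with $p_j>\lambda_j$, or $q$ if there is none.
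> 2. Take as cores the blocks of the $\kappa$-block single-linkage partition of $D$.
> 3. Make singletons of the $b+1$ probes in $T_\kappa$ that are farthest from $H$. Assign every other point outside $D$ to the core of its nearest anchor.

**Theorem 4.** Algorithm 2 is scale-invariant and consistent, and uses $O(n\log n)$ distance evaluations and operations. On every regular $\mathcal P$ it tolerates $b$ corruptions. On a clean sample, w.h.p. it returns the true partition with exactly $b+1$ points detached as singletons.

Taking $b=0$, the price of Kleinberg's two axioms is exactly one point.

## 6 Discussion

**The role of the unassigned points.** In both algorithms, a distance serves as a threshold only if the output records whether its endpoints were joined. A $\Gamma$-transformation can then move that distance only in the direction that confirms the decision. The partition matroid of [1] allows a point to remain unassigned, although its objective never uses this option. Here the option is what makes the axioms attainable.

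**Exact recovery.** Under condition 1 of Lemma 1, each dust point lies within $\gamma/4$ of the core of its own cluster. Assigning the dust to the nearest core therefore recovers every label w.h.p. By Theorem 3, this last step necessarily gives up consistency.

## 7 Conclusions

Scale invariance and consistency do not prevent a method from discovering the number of clusters. When clusters are distributions, a permutation-invariant greedy search satisfies both axioms and recovers arbitrary separated shapes up to polylogarithmically many points. With a designated subsample the loss is one point, and this is optimal. Appendix B lists the limitations.

## Appendix A Proofs

Constants in $O(\cdot)$ may depend on $\mathcal P$ and $b$, but not on $n$.

### A.1 Standard Facts

**(F1) Chernoff bound.** A sum of independent Bernoulli variables with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

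**(F2) Covering.** Let $t\le1$ and $\mu=cN(t/2)^a$. Draw $N$ points from $\mathcal P$. Except with probability $c^{-1}(4/t)^ae^{-\mu/8}$, every ball of radius $t$ centered in $S$ contains at least $\mu/2$ of them.

To see this, take a maximal subset of $S$ with pairwise distances greater than $t/2$. The balls of radius $t/4$ around its points are disjoint, so it has at most $c^{-1}(4/t)^a$ points. Every ball of radius $t$ centered in $S$ contains a ball of radius $t/2$ around one of them. Apply (F1) and a union bound.

**(F3) Connectivity.** Let $t<g$, and let a finite set $Y\subset S$ meet every ball of radius $t/4$ centered in $S$. Then each $G_t(Y\cap S_j)$ is connected.

Otherwise $Y\cap S_j$ splits into two parts more than $t$ apart. Their closed $t/4$-neighborhoods are disjoint and cover the connected set $S_j$, which is impossible.

**(F4) Packing.** If $R/t=O(1)$, a ball of radius $R$ in $\mathbb R^d$ contains $O(1)$ points with pairwise distances greater than $t$. In particular, it meets $O(1)$ components of any graph $G_s(Y)$ with $s\ge t$.

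### A.2 Proof of Proposition 1

*Optimality.* Let $\Gamma$ be the admissible partition that beats all others. We show by induction along the scan that the current partition is generated by the scanned pairs that $\Gamma$ joins.

If $\Gamma$ joins the next pair $e$, then $\Gamma$ witnesses that the merge is allowed. Suppose instead that $\Gamma$ separates $e$ and the merge is allowed. Then some admissible $\Gamma'$ joins $e$ and every earlier pair that $\Gamma$ joins. Such a $\Gamma'$ beats $\Gamma$, a contradiction. Hence the output is $\Gamma$.

*Axioms.* Scaling does not change the scan order. Admissibility depends only on block sizes, which gives permutation invariance.

Let $\rho'$ be a $\Gamma$-transformation of $\rho$, and let $\Gamma'\ne\Gamma$ be admissible. Under $\rho$, their first disagreement is a pair $e$ that $\Gamma$ joins. Every pair $e'$ joined by $\Gamma'$ and separated by $\Gamma$ comes later, so
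$$\rho'(e)\le\rho(e)\le\rho(e')\le\rho'(e').$$
If equality holds throughout, the fixed tie order favors $e$. Thus $e$ precedes every such $e'$ under $\rho'$ as well, and $\Gamma$ still beats $\Gamma'$. This proves consistency.

*Running time.* From $x$ singletons and $y$ two-point blocks, the largest number of cores that can be assembled is
$$\varphi(x,y)=\min\{\lfloor(x+2y)/3\rfloor,\ \lfloor(x+y)/2\rfloor\}.$$
Each core needs three points and two blocks, and the bound is attained by first combining singletons with two-point blocks.

We claim that a partition with counts $(n_1,n_2,n_3)$ refines or equals an admissible one if and only if there are integers $0\le u\le n_1$ and $0\le v\le n_2$ with
$$u+2v=2h,\qquad u/2+n_3+\varphi(n_1-u,n_2-v)\ge q. \tag{2}$$
For necessity, let $u$ and $v$ count the singletons and two-point blocks that remain dust.

For sufficiency, reserve $u$ singletons and $v$ two-point blocks. Group all other blocks into $\ell=\max(1,q-u/2)$ cores, which is possible by (2) and $n-2h\ge3$. Keep $2(q-\ell)$ of the reserved singletons and pair the rest.

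Condition (2) can be tested in $O(h)$ time, which gives the stated bound. ∎

### A.3 Proof of Lemma 1

Let $\Gamma$ be the output.

*Step 1: the search passes through $\Pi$.* One single-linkage merge removes at most four points from the dust. Hence $\Pi$ has $2h+w$ dust points with $0\le w\le3$.

By condition 2, $\Pi$ has at least $2q+4$ singletons. So (2) holds for $\Pi$ with $u=n_1-w$ and $v=n_2$. Every single-linkage merge up to $\Pi$ is therefore allowed, and $\Pi$ refines $\Gamma$. It follows that the dust of $\Gamma$ consists of all but $w$ of the dust points of $\Pi$.

*Step 2: $\Gamma$ has a long pair.* At most three odd groups meet a core of $\Gamma$. By (1), at most $2q$ of them contain a singleton of $\Gamma$. So some odd group has all its points in two-point blocks of $\Gamma$.

The partners of these points are also singletons of $\Pi$. By parity, one partner lies in another group. Thus $\Gamma$ has a block $\{x,y\}$ with $\|x-y\|>\gamma$.

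*Step 3: no cluster is split between cores.* Suppose two cores of $\Gamma$ are within distance $\gamma$. Merge them and split $\{x,y\}$. This changes $(n_1,n_2,n_3)$ by $(2,-1,-1)$, so it preserves (1). It joins a pair of length at most $\gamma$ and separates only a longer pair. The result beats $\Gamma$, contradicting Proposition 1.

The cores of $\Gamma$ contain all core points of $\Pi$. By condition 1 and (F3), the core points of $\Gamma$ in each $S_j$ are connected at threshold $\gamma$, so they lie in a single core. There are at least three of them. In particular, $\Gamma$ has at most $k$ cores.

*Step 4: no core meets two clusters.* By (1), $\Gamma$ has at least $2(q-k)$ singletons. By condition 3, two of them are at distance less than $g$.

Suppose a core meets two clusters. Split off its part in one cluster and join those two singletons. Both parts are cores by Step 3, so the counts change by $(-2,1,1)$ and (1) is preserved. Every newly separated pair has length at least $g$, and the newly joined pair is shorter. The result beats $\Gamma$, again a contradiction. ∎

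### A.4 Proof of Lemma 2

Choose constants $0<\alpha<A$ with $C\alpha^a\le1/4$ and $c(A/8)^a\ge16$. Put
$$s_0=\alpha(\log n/n)^{1/a},\qquad\gamma=A(\log n/n)^{1/a}.$$
For large $n$ we have $\gamma<g$ and $k<q$. Condition 3 holds because $S$ is compact and $q\to\infty$.

*Step 1: locating the threshold, and condition 1.* By (F2) with $t=\gamma/4$, w.h.p. every ball of radius $\gamma/4$ centered in $S$ contains at least $\log n$ sample points. In particular, $G_\gamma(X)$ has no dust.

Let $p_0>0$ be the probability of the set in the last part of (A2). The expected number of isolated vertices of $G_{s_0}(X)$ is at least
$$np_0\Big(1-\frac{\log n}{4n}\Big)^{n-1}\ge\frac{p_0}{2}\,n^{3/4}.$$
By (F4), moving one point changes this number by $O(1)$. Its variance is therefore $O(n)$ by the Efron–Stein inequality, and w.h.p. it exceeds $2h$.

So w.h.p. $\Pi$ is the component partition of $G_s(X)$ for some $s\in[s_0,\gamma]$. Take the least such $s$. By (F4), each ball of radius $\gamma/4$ contains only $O(1)$ dust points of $\Pi$. This proves condition 1.

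*Step 2: adding points.* Let $N=n+\lceil n/\log^{3/2}n\rceil$ and $\delta=1-n/N$, so that $\delta\sim\log^{-3/2}n$. Draw an i.i.d. sample $Z$ of size $N$, and realize $X$ as a uniformly random $n$-subset of it. The points of $Z\setminus X$ are then independent of $X$. Call a component *small* if it has at most two points.

By (A3), given $X_i$, the values $\mathcal P(B(X_i,\|X_i-X_j\|))$ for $j\ne i$ are independent and uniform on $[0,1]$. Their second smallest exceeds $5\log n/n$ with probability $O(n^{-5}\log n)$.

A dust point $x$ of $\Pi$ has at most one other point of $X$ within distance $s$. By a union bound, w.h.p. every dust point satisfies $\mathcal P(B(x,s))\le5\log n/n$.

Condition on such an $X$. The expected number of dust points with a point of $Z\setminus X$ within distance $s$ is at most
$$(2h+3)(N-n)\frac{5\log n}{n}=o(h).$$
The partition $\Pi$ has at least $h$ small components. By Markov's inequality, w.h.p.
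$$G_s(Z)\text{ has at least }h/2\text{ small components.} \tag{3}$$

*Step 3: the small components are spread out.* Let $m=\lceil3\log n/\log\log n\rceil$. Call $z\in Z$ *light* if fewer than $m$ other points of $Z$ lie within distance $s_0$ of it. A *site* is a component of the threshold graph at $2\gamma$ on the light points. Sites depend on $Z$ alone, and distinct sites are more than $2\gamma$ apart.

Put $\beta=c(\alpha/4)^a$ and $L=\lceil16/\beta\rceil$. We claim that w.h.p. every site has diameter at most $4L\gamma$.

Fix a maximal set $\mathcal N\subset S$ with pairwise distances greater than $s_0/2$. The balls $B(w,s_0/4)$, $w\in\mathcal N$, are disjoint, and each has mass at least $\beta\log n/n$. Hence $|\mathcal N|=O(n)$. Call $w$ *sparse* if its ball contains at most $m$ points of $Z$.

Since $m=o(\log n)$, applying (F1) to the union of $L$ such balls shows that $L$ given net points are all sparse with probability at most $n^{-L\beta/8}\le n^{-2}$. By (F4), $\mathcal N$ has $O(n)$ subsets of size $L$ and diameter at most $9L\gamma$. So w.h.p. none of these subsets consists entirely of sparse points.

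Suppose a site has diameter greater than $4L\gamma$. Following a path with steps of length at most $2\gamma$, we find light points $z_0,\dots,z_{L-1}$ with
$$\|z_i-z_0\|\in[4i\gamma,\ (4i+2)\gamma].$$
Each $z_i$ is within $s_0/2$ of a net point $w_i$. This $w_i$ is sparse, because $B(w_i,s_0/4)\subset B(z_i,s_0)$. The $z_i$ are at least $2\gamma>s_0$ apart, so the $w_i$ are distinct. Their diameter is at most $9L\gamma$. This contradiction proves the claim.

For every $\sigma\in[s_0,\gamma]$, each small component of $G_\sigma(Z)$ consists of light points and lies in one site. By the claim and (F4), a site contains at most $L_1$ small components, for a constant $L_1$. Put $M=h/(2L_1)$. Then (3) shows that w.h.p.
$$\text{at least }M\text{ sites contain a small component of }G_s(Z). \tag{4}$$

*Step 4: deleting points.* Fix any $Z$. For the moment, keep each of its points independently with probability $1-\delta$. Call a site *$\sigma$-odd* if it contains an odd number of kept points that have no other kept point within distance $\sigma$. We bound two bad events.

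(a) *Some point that is not light has at most one other kept point within distance $s_0$.* This has probability at most $Nm\delta^{m-1}=n^{-7/2+o(1)}$.

(b) *For some $\sigma\in[s_0,\gamma]$, at least $M$ sites contain a small component of $G_\sigma(Z)$, but at most $\delta M/2$ sites are $\sigma$-odd.*

Fix $\sigma$. Whether a site is $\sigma$-odd depends only on which points within distance $\gamma$ of it are kept. These sets of points are disjoint for distinct sites, so the parities are independent.

Consider a small component inside a site. If it has one point, it contributes $1$ to the count with probability $1-\delta$. If it has two points, it contributes $1$ with probability $2\delta(1-\delta)$. Otherwise it contributes $0$. It has no edges to other points of $Z$, so its contribution is independent of the rest of the count. Both values have probability at least $\delta$, so the site is $\sigma$-odd with probability at least $\delta$.

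There are at most $N^2$ distinct graphs $G_\sigma(Z)$, and $\delta M=\Theta(\log^{3/2}n)$. By (F1), event (b) has probability at most $N^2e^{-\delta M/8}=n^{-\omega(1)}$.

*Step 5: conclusion.* The number of kept points is binomial with mode $n$, so it equals $n$ with probability at least $1/(N+1)$. Conditioned on this event, the kept set has the law of $X$ given $Z$. Conditioning multiplies the two bounds by at most $N+1$. Hence w.h.p. neither (a) nor (b) occurs for the pair $(Z,X)$.

Since (a) fails, every singleton of $\Pi$ is light. Group these singletons by site. Since (b) fails and (4) holds, more than $\delta M/2$ of the groups have odd size. For large $n$ this exceeds $2q+4$, which proves condition 2. ∎

### A.5 Proof of Theorem 3

*Part 1.* Generate the samples from $\mathcal M_1,\dots,\mathcal M_K$ using the same $U_1,\dots,U_n$. W.h.p. every interval of $\mathcal M_K$ is hit. The $K$ true partitions then form a strict chain under refinement. By Theorem 1, at most one of them is an output of $f$. Taking expectations gives the bound.

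*Part 2.* Suppose that for infinitely many $n$, some sample from $\mathcal M_1$ has error at most $b$. Let $\rho$ be its dissimilarity. Then $\Gamma=f(\rho)$ has a block $I$ with $|I|\ge n-b$.

Given any sample $y_1,\dots,y_n$ from $\mathcal M_2$, choose $t$ with $\|y_i-y_j\|\le t\rho(i,j)$ for all distinct $i,j\in I$. Move each other block of $\Gamma$ into its own interval of length less than $t\min\rho$, at distance more than $t\max\rho$ from all other points.

At most $b$ points have moved, and the new distances form a $\Gamma$-transformation of $t\rho$. So $f$ outputs $\Gamma$, whose error is $(1/2-o(1))n$ w.h.p. This contradicts the tolerance assumption. ∎

### A.6 Proof of Theorem 4

A minimum spanning tree of $D$ takes $O(n)$ time, and the assignment takes $O(nq)$. The algorithm only compares distances, so it is scale-invariant.

*Consistency.* Let $\Gamma$ be the output on $\rho$, and let primes refer to a $\Gamma$-transformation $\rho'$.

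The single-linkage forest spanning the $\kappa$ cores consists of pairs that precede all pairs between cores. This remains true under $\rho'$. Hence the $\kappa$-block single-linkage partition of $D$ is unchanged, and $\lambda'_\kappa\le\lambda_\kappa$.

Let $j<\kappa$. The blocks of the $(j+1)$-block single-linkage partition are unions of cores at mutual distance at least $\lambda_j$. Hence $\lambda'_j\ge\lambda_j$. Each probe in $T_j$ shares a block with its nearest anchor, so $p'_j\le p_j$. Thus $p'_j\le\lambda'_j$, and the algorithm does not stop at $j$.

In $T_\kappa$, the distances to $H$ do not decrease for the $b+1$ singletons and do not increase for the other $b$ probes. So the same probes are farthest from $H$, and $p'_\kappa\ge p_\kappa$. The algorithm therefore stops at $\kappa$ again and creates the same singletons.

For every other point outside $D$, its former nearest anchor still precedes all anchors in other cores. Its assignment is unchanged.

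*Recovery.* Put $\varepsilon=n^{-1/(4a)}$ and $r=(\log n)^{-1/(2a)}$. W.h.p. the clean sample has the following properties.

- (i) Every ball of radius $\varepsilon/4$ centered in $S$ contains at least $b+1$ points of $D$.
- (ii) Every ball of radius $r$ centered in $S$ contains at least $b+1$ anchors.
- (iii) Every probe is more than $2\varepsilon$ from all anchors and all other probes.
- (iv) Every ball of radius $r$ contains $o(n)$ sample points.

Properties (i) and (ii) follow from (F2). Property (iii) fails with probability $O(q^2\varepsilon^{a'})$. For (iv), the expected number of pairs within distance $2r$ is $O(n^2r^{a'})=o(n^2)$, and Markov's inequality applies.

Now move at most $b$ points. Each $T_j$ has at least $b+1$ unmoved probes, and by (ii) each of them has an unmoved anchor within distance $r$. So $p_j\le r$.

A probe is within distance $\varepsilon$ of $H$ only if it has moved or a moved anchor is that close to it. By (iii), a moved anchor accounts for at most one unmoved probe. So at most $b$ probes are within $\varepsilon$ of $H$, and
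$$\varepsilon<p_j\le r\qquad\text{for all }j.$$

By (i) and (F3), the unmoved points of $D$ in each cluster are connected at threshold $\varepsilon$. Hence $\lambda_{k+b}\le\varepsilon$. It follows that $\kappa\le k+b<q$ and $\lambda_\kappa<p_\kappa\le r$.

Each core is therefore connected at threshold $r$. If a core contained unmoved points from two clusters, a simple path between them would give $g\le(b+1)r$, which is false for large $n$. If $\kappa>1$, distinct cores are at distance at least $\lambda_{\kappa-1}\ge p_{\kappa-1}>\varepsilon$, so no cluster is split. The unmoved points of $D$ are thus partitioned correctly.

Every unmoved point outside $D$ has its nearest anchor within distance $r<g$. Apart from the $b+1$ singletons, it is assigned correctly unless that anchor has moved. By (iv), the exceptions number $o(n)$. If no point has moved, the $b+1$ singletons are the only errors. ∎

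## Appendix B Limitations and Future Work

The recovery results are asymptotic and concern clusters with separated supports. They do not cover overlapping clusters or background noise, and we report no experiments. We do not claim that existing CaD implementations satisfy the axioms.

Theorem 2 uses the last part of (A2), which in effect bounds the density away from zero. The proof of Theorem 4 uses neither that part nor (A3), so it also covers densities that vanish polynomially.

Algorithm 2 is not permutation-invariant. If its index sets are chosen at random, it becomes permutation-invariant in distribution, and every realization still satisfies both axioms. For deterministic permutation-invariant functions, the least achievable error lies between $1$ and $O(\log^3n)$, and its exact order remains open.
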